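\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\begin{center}
{\Large\bf Lump-Sum Investment and Bold Play in a Dual Risk Model}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the dual risk model of Fahim and Zhu, a company lowers its ruin probability by spending on research. We study how much further it can be lowered when money may also be spent in lumps. The model is state-independent, the profits $Y_i$ have a density, and a lump $qa$ with $q\le1$, paid out of current wealth, brings one profit with probability $q$, where $a<\E[Y_1]<\infty$. If there is no risky asset and ordinary research costs at least $a$ per expected profit, the minimal ruin probability is that of bold play. It equals $\E(Z-x)^+/\E Z$, where $Z=a+\max_{n\ge0}\sum_{i\le n}(a-Y_i)$. In the linear model of Fahim and Zhu, in the range where they invest, lumps more than double the ruin exponent for every new-better-than-used profit law. With a risky asset, we prove that there is no free boundary: either lumps are useless, or a full lump is optimal whenever it is affordable.
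\end{abstract}

\section{Introduction}

An insurer in the Cram\'er--Lundberg model earns at a constant rate and loses by jumps. Reversing both signs gives the dual risk model
\begin{equation}
dX_t=-\rho\,dt+dJ_t,\qquad J_t=\sum_{i=1}^{N_t}Y_i,\qquad X_0=x>0.
\end{equation}
Here $\rho>0$ is a running cost, $N$ is a Poisson process with intensity $\lambda>0$, and the profits $Y_i$ are i.i.d.\ and positive. The model describes a company that lives on occasional discoveries. Its dividend problem was treated by Avanzi et al.\ \cite{AGS} and, through scale functions, by Bayraktar et al.\ \cite{BKY}. Zhu \cite{Zhu} studied ruin when the cost and the intensity depend on wealth.

Browne \cite{Browne} and Hipp and Plum \cite{HP} minimized the ruin probability of an insurer who invests in a risky asset. Fahim and Zhu \cite{FZ} posed the corresponding problem for research and development (R\&D) in the dual model. In their paper, spending at rate $c$ raises the intensity to $F(c)$. In the state-independent case, the minimal ruin probability is exponential in $x$, with or without a market index.

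For the linear response $F(c)=\lambda+\delta c$, the best rate is zero or infinite. Section~4.2 of \cite{FZ} therefore passes to singular controls: the cumulative spending $L$ may jump, and $N$ is a simple point process with compensator $\lambda t+\delta L_t$. The verification argument there asserts that such controls cannot improve on the exponential formula.

The formula is correct for rate controls and for continuous $L$, but jumps of $L$ can improve on it. The It\^o expansion in \cite{FZ} charges the cost of a jump and omits the profit that may arrive with it. Put $a=1/\delta$. Spending $qa$ at a very high rate produces a Poisson number of profits with mean $q$. Spending it in one lump produces a Bernoulli number with the same mean, which is less risky. A full lump $a$ buys a profit for certain, as when a company acquires a finished invention. The wealth process can then jump in both directions, and the value function need no longer be exponential.

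In this paper we study the problem with lumps, for a general price $a<\E[Y_1]$, a profit law with a density and finite mean, and a sublinear response $F$ to ordinary R\&D. Lumps must be paid out of current wealth, except in Section~\ref{sec:credit}. Let $\beta$ be the optimal ruin exponent of ordinary R\&D and market investment. Let $\theta$ be the Lundberg exponent of the random walk $\sum_{i\le n}(a-Y_i)$, and let $Z$ be $a$ plus its maximum.

We show that lumps are useless if $\theta\le\beta$, and that otherwise the optimal exponent is $\theta$. When $\theta>\beta$ and there is no market index, we obtain the closed forms
\begin{equation}\label{eq:intro}
V(x)=\frac{\E(Z-x)^+}{\E Z}\qquad\text{and}\qquad V(x)=\frac{\E W(Z-x)}{\E W(Z)}.
\end{equation}
The first holds when lumps are divisible and ordinary R\&D costs at least $a$ per expected profit. It is also a lower bound for every research technology with that unit cost, in the sense of Proposition~\ref{prop:universal}. The second holds for $x\ne a$ when only full lumps are available, and $W$ is the scale function of optimally run R\&D.

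With a market index and $\theta>\beta$, one would expect a free boundary between trading and buying. We prove that the boundary is exactly the price $a$, whatever the profit law, the response and the Sharpe ratio. So the safest policy spends the company's entire wealth as soon as that wealth reaches $a$.

Bold play, and the description of an optimal probability as an extremal solution of inequalities, are due to Dubins and Savage \cite{DS}. Choosing among favorable gambles to avoid ruin is the solvency game of Berger et al.\ \cite{BKSV}, who showed that the optimal choice need not settle down at large wealth; see also Guilmant et al.\ \cite{GLMOW}. Our problem has a simpler solution because only the lumps produce downward jumps. Christensen and Salminen \cite{CS} solved impulse control problems by expected suprema, with a threshold given by a nonlinear equation. Exit identities for a process that switches at a given level between two L\'evy processes with jumps of the same sign were found by Kyprianou and Loeffen \cite{KL} and Noba and Yano \cite{NY}. Alvarez \cite{Alvarez} gave a singular control problem in which a jump differs from many small steps. We have not found \eqref{eq:intro} or the fixed-boundary theorem in this literature.

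The remaining sections are arranged in the following way. Section~\ref{sec:model} defines the model. Section~\ref{sec:min} finds the optimal exponent, proves \eqref{eq:intro}, and measures the improvement over \cite{FZ}. Section~\ref{sec:market} treats the market index. Section~\ref{sec:credit} allows lumps that exceed current wealth, and Section~\ref{sec:num} gives a numerical example.

\section{A Dual Risk Model with Lump Sums}\label{sec:model}

Let $Y$ denote a generic profit, with density $p$ on $(0,\infty)$. We assume throughout that $\rho>0$, that $0<a<\E Y<\infty$, and that $F$ is continuous and nondecreasing on $[0,\infty)$, with
\[
F(0)=\lambda>0,\qquad \lim_{c\to\infty}F(c)/c=0.
\]

A strategy has three components. The R\&D rate $C\ge0$ is bounded and predictable. The amount $A$ held in a market index is progressively measurable, with $\E\int_0^tA_s^2ds<\infty$ for all $t$. The cumulative lump-sum spending $L$ is predictable, nondecreasing, right-continuous and finite, with $L_0=0$. The wealth is
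\begin{equation}
X_t=x-\int_0^t(\rho+C_s)\,ds-L_t+\sum_{i=1}^{N_t}Y_i+\int_0^tA_s(\mu\,ds+\sigma\,dB_s).
\end{equation}
Here $\mu,\sigma>0$, $B$ is a Brownian motion, and the profits form a nonexplosive simple marked point process with compensator
\begin{equation}
\big(F(C_t)\,dt+a^{-1}dL_t\big)\,p(y)\,dy.
\end{equation}
The filtered probability space is part of the strategy. Necessarily $\Delta L_t\le a$, and a lump $\Delta L_t=qa$ brings a profit with conditional probability $q$; see \cite[Chapter II]{JS}.

Let $\tau=\inf\{t:X_t\le0\}$. We require that lumps be affordable:
\begin{equation}\label{eq:afford}
\Delta L_t\le X_{t-}\qquad\text{for }t\le\tau.
\end{equation}
The minimal ruin probability is $V(x)=\inf\Pb(\tau<\infty)$, and we set $V=1$ on $(-\infty,0]$.

There are four variants of the problem. \emph{Without the market} means $A\equiv0$. In the \emph{indivisible} case $L$ increases only by jumps of size $a$, and in the \emph{divisible} case there is no such restriction. The singular problem of \cite{FZ}, restricted by \eqref{eq:afford}, is the divisible case with the market, $F\equiv\lambda$ and $a=1/\delta$. The concave response $F(c)=\lambda+\delta c^\gamma$, $0<\gamma<1$, also satisfies our assumptions.

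Lumps occur at distinct times, so the infimum may only be approached by letting the delays between them tend to zero. We call an action optimal at $x$ if its dynamic programming inequality is an equality at $x$.

Put $\kappa=\mu^2/(2\sigma^2)$ with the market and $\kappa=0$ without it. Define
\[
g(s)=\frac{1-\E e^{-sY}}{s},\qquad H(\zeta)=\min_{c\ge0}\{\rho+c-\zeta F(c)\},\qquad r=\max_{c\ge0}\frac{F(c)}{\rho+c}.
\]
The function $g(s)=\int_0^\infty e^{-sy}\Pb(Y>y)dy$ decreases strictly from $\E Y$ to $0$. The function $H$ is continuous, concave and strictly decreasing on $[0,\infty)$, with $H(0)=\rho$ and $H(1/r)=0$. Hence $H(g(s))-\kappa/s$ is strictly increasing and tends to $\rho$. Let $\beta$ be its zero, with $\beta=0$ if there is none. This is the exponent found in \cite{FZ}.

If $\beta>0$, take $L\equiv0$, the constant rate that attains $H(g(\beta))$, and $A\equiv\mu/(\sigma^2\beta)$ when the market is available. Then $e^{-\beta X_t}$ is a martingale. In all cases, therefore,
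\begin{equation}\label{eq:FZ}
V(x)\le e^{-\beta x}.
\end{equation}

Finally, let $S_n=\sum_{i=1}^n(a-Y_i)$, where the $Y_i$ are i.i.d.\ copies of $Y$, and set
\[
M=\max_{n\ge0}S_n,\qquad Z=a+M,\qquad \theta=\sup\{s\ge0:\E e^{s(a-Y)}\le1\}\in(0,\infty].
\]
We have $\theta=\infty$ exactly when $Y\ge a$ a.s., and then $Z=a$. We use the following standard facts \cite{Asmussen,Lindley}. The law of $M$ has an atom at $0$ and no other atom. Also, $\E e^{sM}<\infty$ for $s<\theta$. For $Y$ independent of $Z$, Lindley's identity holds:
\begin{equation}\label{eq:lindley}
(Z-Y)^+\overset{d}{=}M.
\end{equation}

\section{Minimizing the Ruin Probability with Lump Sums}\label{sec:min}

\subsection{Verification and the Optimal Exponent}

The results of this subsection hold in all four variants. Write $Tv(x)=\E v(x+Y)$ and
\begin{align*}
\cL^{c,A}v&=(\mu A-\rho-c)v'+\tfrac12\sigma^2A^2v''+F(c)(Tv-v),\\
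\cJ_qv(y)&=(1-q)v(y)+qTv(y)-v(y+qa).
\end{align*}
Without the market only $A=0$ is allowed. The allowed values of $q$ are $q\in[0,1]$ in the divisible case and $q=1$ in the indivisible case. Let $\cS$ be the class of nonincreasing functions $v:(0,\infty)\to[0,1]$ with $v(\infty)=0$ such that
\begin{itemize}
\item[(S1)] $\cL^{c,A}v\ge0$ as a distribution on $(0,\infty)$, for every allowed $(c,A)$;
\item[(S2)] $\cJ_qv\ge0$ a.e.\ on $(0,\infty)$, for every allowed $q$.
\end{itemize}
For convex $v$ both conditions simplify. The singular part of $v''$ is nonnegative, so (S1) is equivalent to the pointwise inequality a.e. Moreover $\cJ_qv\ge q\cJ_1v$, so (S2) need only be checked for $q=1$.

The next two lemmas identify $V$ as the largest element of $\cS$, apart from values at discontinuities.

\begin{lemma}[Verification]\label{lem:ver}
If $v\in\cS$, then $v(x+)\le V(x)$ for all $x>0$.
\end{lemma}

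\begin{proof}[Proof of Lemma~\ref{lem:ver}]
Let $u(x)=\int v(x+y)\phi(y)dy$, where $\phi$ is a smooth probability density with support in $(0,\epsilon)$. Then $u\in C_b^2[0,\infty)$, and $u$ satisfies (S1) and (S2) at every point of $[0,\infty)$.

Fix a strategy. By \eqref{eq:afford}, the wealth is nonnegative up to and including time $\tau$. For $f\in C_b^2$, It\^o's formula writes $f(X_{t\wedge\tau})$ as a local martingale plus
\begin{equation}\label{eq:ito}
\begin{split}
\int_0^{t\wedge\tau}\cL^{C_s,A_s}f(X_s)\,ds
&+\frac1a\int_0^{t\wedge\tau}(Tf-f-af')(X_{s-})\,dL^{\rm c}_s\\
&+\sum_{s\le t\wedge\tau}\cJ_{\Delta L_s/a}f(X_{s-}-\Delta L_s),
\end{split}
\end{equation}
where $L^{\rm c}$ is the continuous part of $L$. The second term occurs only in the divisible case, and its integrand is $\lim_{q\downarrow0}\cJ_qf/q$. For $f=u$, all three terms are thus nondecreasing. So $u(X_{t\wedge\tau})$ is a bounded submartingale and converges a.s.

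We claim that its limit is $0$ on $\{\tau=\infty\}$. Jensen's inequality gives $\cJ_q(u^2)\ge0$ and
\[
\cL^{c,A}(u^2)=2u\cL^{c,A}u+\sigma^2A^2(u')^2+F(c)\E\big(u(\cdot+Y)-u\big)^2\ge\lambda(u-Tu)^2.
\]
Applying \eqref{eq:ito} to $u^2$, we obtain
\begin{equation}\label{eq:energy}
\E\int_0^\tau(u-Tu)^2(X_t)\,dt\le1/\lambda.
\end{equation}
Also, $u-Tu>0$ wherever $u>0$. Otherwise $u$ equals a positive constant on a maximal nondegenerate interval, which is bounded. At its right endpoint $u'=0$ and $Tu<u$, contrary to $\cL^{0,0}u\ge0$. Now if $\tau=\infty$ and $\lim u(X_t)>0$, then $X_t$ eventually stays in a compact subset of $\{u>0\}$, and the integral in \eqref{eq:energy} diverges. This proves the claim.

It follows that $u(x)\le\Pb(\tau<\infty)$. Let $\epsilon\downarrow0$.
\end{proof}

\begin{lemma}\label{lem:dpp}
We have $V\in\cS$ and
\begin{equation}\label{eq:buy}
V(x)\le TV(x-a),\qquad x>a.
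\end{equation}
In the divisible case, we also have
\begin{equation}\label{eq:allin}
V(x)\le1-\frac xa+\frac xa\,TV(0),\qquad0<x\le a.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:dpp}]
A richer company can copy a poorer one until the latter is ruined, so $V$ is nonincreasing. Choose $h>0$ with $a+\rho h<\E Y$, and pay a full lump at times $h,2h,\dots$ as long as the wealth exceeds $a$. Comparison with a random walk of positive drift shows that $V(\infty)=0$.

Write $V_-(y)=V(y-)$, which equals $V(y)$ for a.e.\ $y$. For any strategy and any bounded stopping time $\eta\le\tau$,
\begin{equation}\label{eq:paste}
V(x)\le\E V_-(X_\eta).
\end{equation}
Indeed, round $X_\eta$ down to a finite grid, continue with an independent nearly optimal strategy for that grid point, and then refine and extend the grid.

For constant $(c,A)$ and $L\equiv0$, we have $X_t=x+\xi_t$, where $\xi$ is a L\'evy process with generator $\cL^{c,A}$. It has no negative jumps, so $\Pb(\tau\le t)=o(t)$ as $t\downarrow0$, locally uniformly in $x>0$. By \eqref{eq:paste}, for any test function $\phi\ge0$ on $(0,\infty)$,
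\[
\int_{\mathbb R}V(y)\big[\E\phi(y-\xi_t)-\phi(y)\big]dy\ge-o(t).
\]
Dividing by $t$ and letting $t\downarrow0$ gives (S1).

Next, start from $y+qa$ with $y>0$, wait for a time $h$, and pay the lump $qa$. The function $TV$ is continuous because $Y$ has a density. Letting $h\downarrow0$ in \eqref{eq:paste}, we get
\[
V(y+qa)\le(1-q)V_-(y)+qTV(y).
\]
This gives (S2) and \eqref{eq:buy}. Paying the whole wealth at time $h$ gives \eqref{eq:allin} in the same way.
\end{proof}

Upper bounds will come from the following comparison.

\begin{lemma}\label{lem:walk}
Let $d$ be bounded and measurable on $(0,\infty)$, with $d(\infty)=0$ and $d(x)\le Td(x-a)$ for $x>a$. Put $d^*=\sup_{(0,a]}d^+$. Then $d(x)\le d^*\,\Pb(Z\ge x)$ for all $x>0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
Stop the walk $x-S_n$ when it first is at most $a$. This happens with probability $\Pb(Z\ge x)$, and the walk is then in $(0,a]$. Otherwise the walk tends to infinity. The stopped process $d(x-S_n)$ is a bounded submartingale, and the bound follows.
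\end{proof}

\begin{theorem}\label{thm:exponent}
In each of the four variants:
\begin{itemize}
\item[(i)] If $\theta\le\beta$, then $V(x)=e^{-\beta x}$ for $x>0$.
\item[(ii)] If $\beta<\theta<\infty$, then $e^{-\theta x}\le V(x)\le e^{(\theta-\beta)a}e^{-\theta x}$ for $x>0$.
\item[(iii)] If $\theta=\infty$, then $V(x)=0$ for $x>a$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
For $v(x)=e^{-sx}$ with $s>0$,
\[
\inf_{c,A}\cL^{c,A}v=\big(sH(g(s))-\kappa\big)v,\qquad \cJ_1v=\big(\E e^{-sY}-e^{-sa}\big)v.
\]
So $v\in\cS$ if $s\ge\beta\vee\theta$. Lemma~\ref{lem:ver} gives the lower bounds, and \eqref{eq:FZ} completes (i). For (ii), apply Lemma~\ref{lem:walk} to $d(x)=V(x)-e^{(\theta-\beta)a-\theta x}$, for which $d^*=0$ by \eqref{eq:FZ}. For (iii), apply it to $d=V$.
\end{proof}

\subsection{The Divisible Case}

The condition $ar\le1$ says that ordinary R\&D, including the running cost, costs at least $a$ per expected profit. In the linear model of \cite{FZ} it reads $\lambda/\rho\le\delta$.

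\begin{theorem}\label{thm:bold}
In the divisible case without the market, assume that $ar\le1$. Then
\begin{equation}\label{eq:bold}
V(x)=\frac{\E(Z-x)^+}{\E Z},\qquad x\ge0.
\end{equation}
This is the ruin probability of bold play, the Markov chain that repeatedly pays the lump $\min(x,a)$ at wealth $x$ without delay.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bold}]
Let $v$ be the right-hand side of \eqref{eq:bold}. It is convex and nonincreasing, with $v(0)=1$ and $v(\infty)=0$. By \eqref{eq:lindley},
\begin{equation}\label{eq:shift}
Tv(y)=\frac{\E(Z-Y-y)^+}{\E Z}=\frac{\E(M-y)^+}{\E Z}=v(y+a),\qquad y\ge0.
\end{equation}
So (S2) holds. Convexity and \eqref{eq:shift} give $v-Tv\le-av'$ a.e., whence
\[
\cL^{c,0}v\ge(\rho+c-aF(c))(-v')\ge0.
\]
Thus $v\in\cS$ and $v\le V$.

Since $Z\ge a$, the function $v$ is affine on $[0,a]$. Together with \eqref{eq:shift}, this shows that $v$ satisfies \eqref{eq:buy} and \eqref{eq:allin} with equality. Put $d=V-v$. For $0<x\le a$, Lemma~\ref{lem:walk} gives
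\[
d(x)\le\frac xa\,Td(0)\le d^*\,\Pb(Z\ge Y)=d^*\,\Pb(M>0).
\]
As $\Pb(M>0)<1$, we get $d^*=0$, and so $V\le v$.

The ruin probability $\psi$ of bold play satisfies the same two equalities, and $\psi(x)\le\Pb(Z\ge x)\to0$. The preceding argument applied to $\pm(\psi-v)$ gives $\psi=v$.
\end{proof}

The lower bound in Theorem~\ref{thm:bold} does not depend on how research is modeled. Consider any company whose wealth just after the $n$th profit is
\[
U_n=I_n(R_n+Y_n),\qquad U_0=x.
\]
Here $I_n$ indicates that the $n$th profit is reached before ruin, and $R_n\ge0$ is the wealth just before that profit is received. These variables are adapted to a filtration $(\cG_n)$, and $Y_n$ has density $p$ and is independent of $(\cG_{n-1},I_n,R_n)$.

\begin{proposition}\label{prop:universal}
Suppose that the expected net outlay is at least $a$ per expected profit:
\begin{equation}\label{eq:unitcost}
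\E[U_{n-1}-I_nR_n\mid\cG_{n-1}]\ge a\,\E[I_n\mid\cG_{n-1}],\qquad n\ge1.
\end{equation}
Then $\Pb(I_n=0\text{ for some }n)\ge\E(Z-x)^+/\E Z$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
Let $v$ be as above. By \eqref{eq:shift}, the conditional mean of $v(U_n)$ given $(\cG_{n-1},I_n,R_n)$ is $v(I_n(R_n+a))$. By Jensen's inequality and \eqref{eq:unitcost}, $v(U_n)$ is a submartingale. Moreover,
\[
\E v(U_n)^2-\E v(U_{n-1})^2\ge\E[I_n\omega(R_n)],\qquad \omega(y):=\operatorname{Var}v(y+Y).
\]
Hence $\omega(R_n)\to0$ a.s.\ on survival. The function $\omega$ is continuous. It is positive wherever $v(y+a)>0$, because $Y$ has a density and $v$ is strictly decreasing where it is positive. Therefore $v(R_n+a)\to0$ on survival. Let $n\to\infty$ in $v(x)\le\E v(I_n(R_n+a))$.
\end{proof}

By the compensation formula, \eqref{eq:unitcost} holds for every control in the state-dependent model of \cite{FZ}, provided that $aF(x,c)\le\rho(x)+c$ for all $x$ and $c$. It also holds in a renewal dual model in which the cost between profits has mean $a$ and is new better than used in expectation. Bold play attains the bound.

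\subsection{The Indivisible Case}

We now allow only full lumps, and ordinary R\&D may be the cheaper source of profits. Let $W=0$ on $(-\infty,0)$, and let $W$ be the locally bounded solution of
\begin{equation}\label{eq:W}
W(y)=1+r\int_0^yW(y-u)\Pb(Y>u)\,du,\qquad y\ge0.
\end{equation}
This is the scale function of the dual model with unit cost rate and intensity $r$. Iterating \eqref{eq:W} shows that $W$ is continuous and nondecreasing on $[0,\infty)$. It also shows that $W(y)\le e^{sy}/(1-rg(s))$ whenever $rg(s)<1$. Without the market, this last condition means $s>\beta$.

\begin{theorem}\label{thm:scale}
In the indivisible case without the market, assume that $\theta>\beta$. Then
\begin{equation}\label{eq:scale}
V(x)=\frac{\E W(Z-x)}{\E W(Z)},\qquad x\ge0,\quad x\ne a.
\end{equation}
Above $a$, a full lump is optimal. Below $a$, it is optimal to use a rate that maximizes $F(c)/(\rho+c)$ until the next profit.
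\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:scale}]
Let $v$ be the right-hand side of \eqref{eq:scale}. Choosing $s\in(\beta,\theta)$ in the bound on $W$ shows that $v$ is well defined and that $v(\infty)=0$. It is nonincreasing, and continuous except at $a$. Since $W$ vanishes on $(-\infty,0)$, identity \eqref{eq:lindley} gives $Tv(y)=v(y+a)$ for $y>0$. So (S2) holds.

By \eqref{eq:W},
\[
v(x)=\frac{\Pb(Z\ge x)}{\E W(Z)}+r\,\E\int_x^{x+Y}v(u)\,du.
\]
Differentiating in the sense of distributions, we find
\begin{equation}\label{eq:measure}
-v'+r(Tv-v)=\frac{\Pb(Z\in dx)}{\E W(Z)}\ge0.
\end{equation}
Since $Tv\le v$ and $F(c)\le r(\rho+c)$, this implies (S1). Hence $v(x)\le V(x)$ for $x\ne a$.

For $x\le a$, apply \eqref{eq:paste} to a rate that attains $r$, stopped at the first profit or at ruin. This gives
\[
V(x)\le e^{-rx}+\int_0^xre^{-ru}\,TV(x-u)\,du.
\]
The measure in \eqref{eq:measure} vanishes on $(0,a)$, and $v$ is left-continuous with $v(0)=1$. So $v$ satisfies the same relation with equality on $(0,a]$. For $d=V-v$, Lemma~\ref{lem:walk} now gives $d^*\le(1-e^{-ra})d^*$. Thus $d^*=0$ and $V\le v$.
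\end{proof}

\begin{remark}
Suppose that $\beta>0$ and there is no market. Then $\E e^{-\beta Y}=1-\beta/r$, so $\theta>\beta$ is equivalent to
\[
a<-\frac1\beta\log\Big(1-\frac\beta r\Big).
\]
This critical price exceeds the cost $1/r$ of producing a profit in house. For prices between the two, we do not have a closed form in the \emph{divisible} case without the market. There the value lies between the lower bound of Theorem~\ref{thm:exponent} and \eqref{eq:scale}.
\end{remark}

\subsection{The Linear Example}

Let $F\equiv\lambda$ and $a=1/\delta$, with or without the market. Rate controls give the value $e^{-(\beta\vee\alpha)x}$, where $\alpha>0$ solves $g(\alpha)=a$; see \cite[Sections 3.3.2 and 4.2]{FZ}. Investment in R\&D is recommended there when $\alpha>\beta$. By Theorem~\ref{thm:exponent}, lumps replace $\alpha$ by $\theta$.

Recall that $Y$ is \emph{new better than used} if $\Pb(Y>y+y')\le\Pb(Y>y)\Pb(Y>y')$ for all $y,y'\ge0$. This class contains all log-concave densities.

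\begin{proposition}\label{prop:double}
We always have $\theta>\alpha$. If $Y$ is new better than used, then $\theta>2\alpha$, and the constant $2$ cannot be increased.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
Put $t=a\alpha\in(0,1)$ and $m_k=\E e^{-k\alpha Y}$. Then $m_1=1-t<e^{-t}$, which means that $\alpha<\theta$.

Let $E_1$ and $E_2$ be exponential with rates $\alpha$ and $2\alpha$, independent of each other and of $Y$. Their sum has distribution function $(1-e^{-\alpha y})^2$. If $Y$ is new better than used, then
\[
1-2m_1+m_2=\Pb(Y>E_1+E_2)\le(1-m_1)(1-m_2).
\]
Thus $m_2\le m_1/(2-m_1)=(1-t)/(1+t)<e^{-2t}$, and so $2\alpha<\theta$.

For exponential profits with mean one, $a=\log(1+\theta)/\theta$ and $\alpha=1/a-1$. As $a\uparrow1$, we have $\theta\to0$ and $\theta/\alpha\to2$.
\end{proof}

\section{Lump Sums and a Market Index}\label{sec:market}

With the market, the equation below the price is nonlinear, and the averaging in \eqref{eq:scale} no longer applies. We use translation invariance instead. The idea is that if buying were not optimal at $x=a$, the constraint \eqref{eq:afford} would be slack. The value function would then be multiplicative, and hence exponential.

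\begin{theorem}\label{thm:market}
With the market, assume that $\theta>\beta$. Then $V$ is convex on $[0,\infty)$ and is the same in the divisible and indivisible cases. It is the unique function in $C[0,\infty)\cap C^2(0,a)$ with $V(0)=1$, $V(\infty)=0$ and
\begin{align}
\inf_{c\ge0,\,A\in\mathbb R}\cL^{c,A}V(x)&=0,&&0<x<a,\label{eq:hjb}\\
V(x)&=\E V(x-a+Y),&&x\ge a.\label{eq:harm}
\end{align}
With $\zeta=(TV-V)/V'$, the infimum in \eqref{eq:hjb} is attained at
\begin{equation}\label{eq:controls}
A^*(x)=\frac{2H(\zeta(x))}{\mu},\qquad C^*(x)\in\arg\min_{c\ge0}\{c-\zeta(x)F(c)\}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:market}]
\emph{Step 1: convexity.} Dividing (S1) by $A^2$ and letting $A\to\infty$ gives $V''\ge0$ as a distribution. Since $V$ is monotone, it is convex and continuous on $(0,\infty)$. The convex members of $\cS$ are the same in the divisible and indivisible cases, so the two values agree by Lemmas~\ref{lem:ver} and~\ref{lem:dpp}.

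Let $s=r+\kappa/\rho$ and $u(x)=(e^{-sx}-e^{-sa})^+/(1-e^{-sa})$. This function is convex and vanishes on $[a,\infty)$. On $(0,a)$,
\[
(1-e^{-sa})e^{sx}\cL^{c,A}u(x)\ge s(\rho+c)-F(c)-\kappa\ge0.
\]
Thus $u\in\cS$. It follows that $V(0+)=1$ and that $V>0$ on $[0,a)$.

We will use two simple observations about a continuous function $v\ge V$ on $[0,\infty)$.
\begin{itemize}
\item[(a)] If $v=V$ on $[0,b]$ and $v$ is convex on $[b,\infty)$, then $v$ is convex, because $v'(b+)\ge V'(b+)\ge v'(b-)$.
\item[(b)] If $v$ is convex, then $\cL^{c,A}v\ge\cL^{c,A}V\ge0$ a.e.\ on $\{v=V\}$, because $v'=V'$, $v''\ge V''$ and $Tv\ge TV$ a.e.\ on that set.
\end{itemize}

\emph{Step 2: buying is optimal at $a$.} By \eqref{eq:buy} and continuity, $V(a)\le TV(0)$. Suppose that the inequality is strict. Then for all sufficiently small $\epsilon\in(0,a)$,
\begin{equation}\label{eq:slack}
V(a-\epsilon)\le TV(\epsilon).
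\end{equation}
The function $V(\cdot+\epsilon)/V(\epsilon)$ belongs to $\cS$. Lemma~\ref{lem:ver} therefore gives $V(x+\epsilon)\le V(\epsilon)V(x)$. In other words, $v\ge V$, where
\[
v(x)=\begin{cases}V(x),&0\le x\le\epsilon,\\ V(\epsilon)V(x-\epsilon),&x\ge\epsilon.\end{cases}
\]
By (a), $v$ is convex. It satisfies (S1) a.e.\ on $(0,\epsilon)$ by (b), and on $(\epsilon,\infty)$ by translation. Translation also gives $\cJ_1v(y)\ge0$ for $y>\epsilon$. For $0<y\le\epsilon$, inequality \eqref{eq:slack} gives
\[
v(y+a)\le V(a-\epsilon)\le TV(\epsilon)\le TV(y)\le Tv(y).
\]
Hence $v\in\cS$, and Lemma~\ref{lem:ver} forces $v=V$.

We have shown that $V(x+\epsilon)=V(\epsilon)V(x)$ for all $x\ge0$ and all small $\epsilon$. So $V(x)=e^{-sx}$ for some $s\in(0,\infty)$. The assumption $V(a)<TV(0)$ now reads $\E e^{s(a-Y)}>1$, so $\theta<s$. This contradicts the lower bound in Theorem~\ref{thm:exponent}(ii). Therefore $V(a)=TV(0)$.

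\emph{Step 3: buying is optimal above $a$.} Now let $v=V$ on $[0,a]$ and $v(x)=TV(x-a)$ for $x\ge a$. By Step~2 and \eqref{eq:buy}, $v$ is continuous and $v\ge V$. It is convex by (a), and satisfies (S1) a.e.\ on $(0,a)$ by (b). It satisfies (S1) on $(a,\infty)$ because $TV$ is an average of the functions $V(\cdot+y)$, $y>0$. Finally, $v(y+a)=TV(y)\le Tv(y)$. Thus $v\in\cS$ and $v=V$, which is \eqref{eq:harm}.

\emph{Step 4: the equation below $a$.} On $(0,a)$, put
\[
w(x)=-V'(x+),\qquad D=V-TV,\qquad\zeta=D/w.
\]
Both $w$ and $D$ are positive, $D$ is locally Lipschitz, and $\zeta$ is right-continuous. Minimizing (S1) over $(c,A)$ shows that
\begin{equation}\label{eq:ae}
H(\zeta)>0\quad\text{and}\quad V''\ge\frac{\kappa w}{H(\zeta)}\qquad\text{a.e.\ on }(0,a).
\end{equation}
By right-continuity, $H(\zeta)\ge0$ everywhere on $(0,a)$. Suppose that $H(\zeta(x_0))=0$. Then
\[
\frac{\log w(x_0)-\log w(x)}{x-x_0}\ge\frac1{x-x_0}\int_{x_0}^x\frac{\kappa\,dy}{H(\zeta(y))}\longrightarrow\infty\qquad\text{as }x\downarrow x_0.
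\]
Since $\log D$ is locally Lipschitz, $\zeta(x)>\zeta(x_0)$ just to the right of $x_0$. This makes $H(\zeta(x))$ negative, which is impossible. So $H(\zeta)>0$ throughout $(0,a)$.

For the reverse inequality we use the bump construction of Perron's method \cite{Ishii}. Let a quadratic $\varphi$ touch $V$ locally from below at $x_0\in(0,a)$. Put $\ell=-\varphi'(x_0)$. Then $\ell\ge w(x_0)$, so $H(D(x_0)/\ell)>0$. We claim that
\begin{equation}\label{eq:touch}
\varphi''\le\frac{\kappa\ell}{H(D(x_0)/\ell)}.
\end{equation}
If not, decrease $\varphi''$ slightly so that the contact is strict. Choose a small closed interval $I\subset(0,a)$ around $x_0$, and then a small $\epsilon>0$. The function $\chi=\varphi+\epsilon$ is convex and decreasing on $I$, lies below $V$ at the endpoints of $I$, and satisfies
\[
\chi''\,H\Big(\frac{\chi-TV}{|\chi'|}\Big)>\kappa|\chi'|\qquad\text{on }I.
\]
Let $v=\max(V,\chi)$ on $I$ and $v=V$ elsewhere. Then $v$ is convex and nonincreasing. It satisfies (S1) on $\{v>V\}$ by the last display and $Tv\ge TV$, and a.e.\ elsewhere by (b). It satisfies (S2) because $v=V$ on $[a,\infty)$. So $v\in\cS$ and $v(x_0)>V(x_0)$, contrary to Lemma~\ref{lem:ver}. This proves \eqref{eq:touch}.

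At a kink, $V$ could be touched from below with a fixed slope and arbitrarily large curvature. By \eqref{eq:touch}, $V$ has no kink in $(0,a)$, so $k=\kappa w/H(\zeta)$ is continuous there. Choose $\Gamma$ with $\Gamma''=k$. By \eqref{eq:ae}, $V-\Gamma$ is convex. By \eqref{eq:touch}, no strictly convex quadratic touches $V-\Gamma$ locally from below, so $V-\Gamma$ is also concave. Hence $V\in C^2(0,a)$ and
\begin{equation}\label{eq:ode}
V''=\kappa w/H(\zeta).
\end{equation}
This is \eqref{eq:hjb}, and $A^*=\mu w/(\sigma^2V'')$ gives \eqref{eq:controls}.

\emph{Step 5: uniqueness.} Suppose that the difference $d$ of two solutions has a positive maximum, and let $x_0>0$ be its largest maximizer. If $x_0\ge a$, then $d(x_0)=\E d(x_0-a+Y)<d(x_0)$, since $\Pb(Y>a)>0$. If $x_0<a$, then for every $(c,A)$,
\[
\cL^{c,A}d(x_0)\le\lambda(Td-d)(x_0)<0,
\]
so the two infima in \eqref{eq:hjb} cannot both vanish. Both cases are impossible, and the solutions coincide.
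\end{proof}

\subsection{An Exponential Example}

Let $p(y)=\nu e^{-\nu y}$ with $\nu a<1$, and assume that $\theta>\beta$. The problem in Theorem~\ref{thm:market} then reduces to one separable equation. Since $(TV)'=-\nu D$, we have $D'/D=\nu-1/\zeta$. Together with \eqref{eq:ode}, this gives
\begin{equation}\label{eq:zeta}
\zeta'=-1+\nu\zeta+\frac{\kappa\zeta}{H(\zeta)},\qquad 0<\zeta<\frac1r,\qquad 0<x<a.
\end{equation}
The identity $V(a)=TV(0)$ says that $D(a)=\nu\int_0^aD(x)dx$, that is,
\begin{equation}\label{eq:shoot}
\nu\int_0^a\exp\Big(\int_x^a\Big(\frac1{\zeta(y)}-\nu\Big)dy\Big)dx=1.
\end{equation}
Distinct solutions of \eqref{eq:zeta} are strictly ordered, so \eqref{eq:shoot} determines $\zeta$.

Put $Q(x)=D(x)/D(0)=\exp\int_0^x(\nu-1/\zeta(y))dy$. For $x\ge a$ we have $(TV)'(x)=\nu(TV(x)-TV(x-a))$, and integrating over $[a,\infty)$ yields $TV(a)=\nu\int_0^aTV(x)dx$. It follows that
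\[
b:=\frac{TV(0)}{D(0)}=\frac{\nu}{1-\nu a}\int_0^a\big(1-\nu(a-y)\big)Q(y)\,dy.
\]
Since $V=D+TV$ and $V(0)=1$, we obtain
\begin{equation}
V(x)=\frac{b+Q(x)-\nu\int_0^xQ(y)\,dy}{1+b},\qquad0\le x\le a.
\end{equation}

The right-hand side of \eqref{eq:zeta} is increasing in $\zeta$ and vanishes at $g(\beta)=1/(\nu+\beta)$. For this constant solution, the left-hand side of \eqref{eq:shoot} equals $\nu(e^{\beta a}-1)/\beta$, which is less than $1$ because $\beta<\theta$. Hence $\zeta<g(\beta)$, and $\zeta$ is strictly decreasing.

By \eqref{eq:controls}, a company below the price holds more of the index than the amount $\mu/(\sigma^2\beta)$ that is optimal when $L\equiv0$, and its holding increases with wealth. For $F(c)=\lambda+\delta c^\gamma$ with $0<\gamma<1$, its R\&D rate $(\delta\gamma\zeta(x))^{1/(1-\gamma)}$ is below the constant rate of \cite{FZ} and decreases with wealth.

\section{Investing on Credit}\label{sec:credit}

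The singular controls in \cite{FZ} are not subject to \eqref{eq:afford}. A lump may then exceed current wealth, and the company survives if the resulting profit covers the shortfall. Let $\widetilde V$ be the minimal ruin probability in the divisible case without \eqref{eq:afford}, with $\widetilde V=1$ on $(-\infty,0]$. Lumps never exceed $a$, so an extra capital $a$ makes them all affordable. Therefore
\[
V(x+a)\le\widetilde V(x)\le V(x),
\]
and the optimal exponent is unchanged. For monotone densities, credit is worth exactly a constant factor.

\begin{proposition}\label{prop:credit}
Assume that $p$ is nonincreasing, and that either the market is available or $ar\le1$. Then $\widetilde V(x)=KV(x)$ for all $x>0$, where
\[
K=\min_{0\le q\le1}\frac{1-q\,\Pb(Y>qa)}{1-q\,\E[V(Y-qa);\,Y>qa]}<1.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:credit}]
By Theorems~\ref{thm:exponent}, \ref{thm:bold} and~\ref{thm:market}, $V$ is convex and continuous on $[0,\infty)$. Since $V<1$ on $(0,\infty)$, we have $K<1$. Let $v=KV$ on $(0,\infty)$ and $v=1$ on $(-\infty,0]$. The definition of $K$ gives
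\begin{equation}\label{eq:K}
K\le1-q+qTv(-qa),\qquad0\le q\le1.
\end{equation}

The measure $\pi=-dv$ is a probability measure on $[0,\infty)$, and
\[
1-Tv(y)=\int\Pb(Y>u-y)\,\pi(du).
\]
As $p$ is nonincreasing, $Tv$ is concave on $[-a,0]$. The concave function $Tv(y)-KV(y+a)$ is nonnegative at $y=-a$ by \eqref{eq:K}, and at $y=0$ by \eqref{eq:buy}. So it is nonnegative on $[-a,0]$.

Fix $y\in(-a,0)$. The function $q\mapsto1-q+qTv(y)-KV(y+qa)$ is concave on $[-y/a,1]$. It is nonnegative at the left endpoint by \eqref{eq:K}, and at the right endpoint by the preceding paragraph. Combined with $V\in\cS$, this shows that $\cJ_qv(y)\ge0$ whenever $y+qa>0$. The proof of Lemma~\ref{lem:ver}, with $v$ mollified on the whole line, now applies without \eqref{eq:afford}. It gives $KV\le\widetilde V$.

Conversely, put $K'=\widetilde V(0+)$. Starting from $x$, follow a nearly optimal affordable strategy for $x-\epsilon$. If that strategy fails, the wealth is exactly $\epsilon$. Thus $\widetilde V(x)\le V(x-\epsilon)\widetilde V(\epsilon)$, and so $\widetilde V\le K'V$ on $(0,\infty)$. Paying a lump $qa$ from an arbitrarily small wealth then gives
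\[
K'\le1-q\,\Pb(Y>qa)+qK'\,\E[V(Y-qa);\,Y>qa]
\]
for every $q$. Hence $K'\le K$ and $\widetilde V\le KV$.
\end{proof}

\section{A Numerical Study}\label{sec:num}

We illustrate the results in the linear model without the market. Take $\delta=1$, $\lambda\le\rho$ and exponential profits with $\nu=1/2$. Then $a=1$, $\alpha=1/2$, and $\theta\approx1.256$ solves $e^\theta=1+2\theta$.

Here $M$ is the stationary waiting time of an M/D/1 queue. So $\E Z=3/2$, and Erlang's formula gives
\[
\Pb(M\le x)=(1-\nu a)\sum_{k=0}^{\lfloor x/a\rfloor}\frac{(-\nu(x-ka))^k}{k!}\,e^{\nu(x-ka)}.
\]
From \eqref{eq:lindley} and \eqref{eq:bold}, we have $V(x)-V(x+a)=\Pb(M>x)/(\nu\,\E Z)$, which determines $V$ at the integers. The minimum in Proposition~\ref{prop:credit} is attained at $q=1$, and
\[
K=\frac{1-e^{-1/2}}{1-e^{-1/2}/3}\approx0.493.
\]

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
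Initial wealth $x$&1&2&3&4&5\\
\hline
Rate controls, $e^{-x/2}$&0.6065&0.3679&0.2231&0.1353&0.0821\\
Affordable lumps, $V(x)$&0.3333&0.0991&0.0284&0.0081&0.0023\\
Lumps on credit, $\widetilde V(x)$&0.1644&0.0489&0.0140&0.0040&0.0011\\
\hline
\end{tabular}
\caption{Minimal ruin probabilities for $\delta=1$, $\nu=1/2$ and $\lambda\le\rho$.}
\label{tab}
\end{table}

The expected cost of a profit is the same in all three rows of Table~\ref{tab}. At $x=5$, affordable lumps reduce the minimal ruin probability of \cite{FZ} by a factor of more than $35$. By Proposition~\ref{prop:universal}, no technology that pays this unit cost out of current wealth can reduce it further.

\end{document}
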